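# The Exact Adversary Threshold for Online Distributed Estimation with Wide Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants the mean of a random vector $X\in\mathbb R^d$. Each of $N$ workers observes one coordinate of $AX$, and up to $m$ of them lie. Existing guarantees constrain all linear combinations of the columns of $A$. They therefore need $N\ge d+2m$, which excludes the wide routing matrices of network tomography. We show that in the standard tomography model, with independent links and joint probes, only pairs of columns matter. The mean is recoverable if and only if the columns of $A$ and the zero vector have pairwise Hamming distance at least $2m+1$. For every routing matrix, an online algorithm attains this threshold, with polynomial time per iteration and error of order $n^{-1/2}$. The main tool is a general theorem: if an estimator works on every set of honest workers that meets each of $M$ given sets of size $2m+1$, then a polynomial-size tree of weighted medians makes it tolerate $m$ adversaries. We also determine how many workers must be probed together in the worst case, and which functionals remain recoverable below the threshold.

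## 1. Introduction

Network tomography infers link delays from delays measured along paths. With $X$ the vector of link delays and $A$ the path-link matrix, worker $j$ sees the $j$-th coordinate of $Y=AX$. Two difficulties occur together. There are often more links than paths, and some workers may be compromised. Earlier work falls into three groups, none of which handles both.

*Decoding methods* treat $A\,\mathbb EX$ as a corrupted codeword. Ganesh et al. [2] gave an online $\ell_1$ algorithm of this kind, and Roy et al. [1] established its convergence rate under a null-space property. That property implies the exact condition for unique decoding [3]:

$$\|Ax\|_0>2m\qquad\text{for all }x\neq0,\tag{1}$$

where $\|\cdot\|_0$ counts nonzero entries. Condition (1) forces $N\ge d+2m$. For this reason, [1] treats its example network by assuming that five of the eight links have equal means. Halder et al. [4] describe what decoding can recover when (1) fails, and show that computing this is NP-hard.

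*Statistical tomography* handles wide matrices by using the independence of links. Vardi [5] showed that Poisson means are identifiable when the columns of $A$ are distinct and nonzero. Later results cover multicast trees [6], second-order statistics [7, 8] and higher cumulants [9, 10]. Thoppe [11] uses a condition on pairs of columns for links with distinct generalized hyperexponential laws. All these works trust every measurement.

*Aggregation over subsets* could supply the missing robustness, but its usual forms are inadequate. Trying every set of $m$ suspects takes exponential time. A median over disjoint groups of workers can lose a logarithmic factor in the number of adversaries tolerated (see [13]). Random sample consensus [12] scores a candidate by counting the workers who contradict it. Here a contradiction implicates a group of workers, so the count becomes a minimum hitting set problem. Recursive majorities are classical [14, 15], but the construction in [15] for general adversaries grows with the number $\binom Nm$ of possible coalitions.

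**Key contributions.** We show that, with independent links and joint probes, (1) can be replaced by a condition on pairs of columns that is both necessary and sufficient (Theorem 2.1). It can be checked in $O(Nd^2)$ time, and it allows $d$ to be exponential in $N$ while a constant fraction of the workers lie. To our knowledge, this is the first adversary-resilient guarantee for wide matrices that puts no sparsity or subspace restriction on the means.

The central step is to reach the exact threshold in polynomial time. We do this through a reduction from robust to non-robust estimation that is not specific to tomography (Theorem 2.2). Theorem 2.3 gives lower bounds on the synchrony and the number of samples required. Section 4 treats partial recovery and weighted matrices.

## 2. Setup and Main Result

**Goal and setup.** The matrix $A\in\{0,1\}^{N\times d}$ is known and nonzero. Write

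$$P_j=\{k:A_{jk}=1\},\qquad C_k=\{j:A_{jk}=1\},\qquad C_0=\emptyset,\qquad h=\max_j|P_j|.$$

Thus $P_j$ is the path of worker $j$, $C_k$ is the set of workers that see link $k$, and $h$ is the largest path length.

At iteration $t$, an independent copy $X_t$ of $X$ is drawn, and the server polls a uniformly random set of $\rho$ workers. An honest polled worker $j$ reports $Y_t(j)=(AX_t)(j)$. The workers in an unknown set $\mathcal A$, with $|\mathcal A|\le m$, report arbitrary values. They may know all samples and all of the server's random choices.

The case $\rho=1$ is the asynchronous model of [1]. For $\rho>1$, workers polled together see the same $X_t$, as with multicast probes. This differs from the synchronous model of [1], in which their samples are independent.

We call the routing *consistent* if the $P_j$ are simple paths in a graph and the links shared by any two are consecutive on both. Paths in a tree are consistent, as are unique shortest paths in an undirected graph. Define $r$ and $\Gamma$ as follows.

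| Notation | General routing | Consistent routing |
|---|---|---|
| $r$ | $\lfloor\log_2h\rfloor$ | $1$ |
| $\Gamma$ | $2h^{r+3}$ | $4h$ |

Fix $\sigma>0$ and $p\in(0,1)$. We use three assumptions.

- **($\mathcal A_1$) Links.** The coordinates of $X$ are independent and nonnegative, with variances at most $\sigma^2$. Also, $\mathbb P(Y(j)=0)\ge p$ for every $j$.
- **($\mathcal A_2$) Columns.** $|C_k\triangle C_l|\ge2m+1$ for all $0\le k<l\le d$.
- **($\mathcal A_3$) Polling.** $\rho\ge\min\{r+1,N\}$.

The atom at zero in ($\mathcal A_1$) is standard for queueing delays [6, 7]: a packet sometimes finds every queue on its path empty. Let $\pi$ be the probability that a given set of $\min\{r+1,N\}$ workers is polled together, so $\pi=1$ when $\rho=N$.

A quantity is *recoverable* if some sequence of estimators converges to it in probability, for every law satisfying ($\mathcal A_1$) and every adversary.

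**Algorithm.** For $j\notin S\subseteq[N]$, let $b_{j,S}\in\{0,1\}^d$ be the indicator of $P_j\setminus\bigcup_{i\in S}P_i$. Write $Y(S)=(Y(i))_{i\in S}$. Conditioning on $Y(S)=0$ sets the links on those paths to zero and does not affect the others. Hence

$$\mathbb E[\,Y(j)\mid Y(S)=0\,]=b_{j,S}^\top\,\mathbb EX.\tag{2}$$

So idle paths supply new linear measurements of the mean. One adversary can corrupt many of them.

A *transversal* of a family $\mathcal W$ of subsets of $[N]$ is a set that meets every member. A *median tree* for $\mathcal W$ is a rooted tree with positive edge weights whose leaves are labelled by transversals. Given values at the leaves, each internal node takes a weighted median of its children's values.

Given $\mathcal A$, call a leaf *safe* if its label is disjoint from $\mathcal A$. Call an internal node *safe* if its safe children carry more than half of its total weight. By induction, the value of a safe node lies in any interval that contains the values of all safe leaves. The tree is *$m$-resilient* if its root is safe whenever $|\mathcal A|\le m$.

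Given $\delta\in(0,1)$, let $L$ be the least odd integer with $L\ge4\ln(2N^{r+1}/\delta)$.

> **Algorithm 1.**
>
> *Preprocessing.* For each link $k$:
> 1. Build a median tree for $\mathcal W_k=\{C_k\triangle C_l:0\le l\le d,\ l\ne k\}$. Use Theorem 2.2 with failure probability $\delta/(2d)$, or Lemma 3.4 if the routing is consistent.
> 2. For each leaf label $T$, use Lemma 3.1 to write the unit vector $e_k$ as a linear combination of vectors $b_{j,S}$ with $\{j\}\cup S\subseteq T$.
>
> *Iteration $t$.* For each pair $(j,S)$ used above, maintain $L$ running averages, initially zero. If all of $\{j\}\cup S$ is polled and all of $S$ reports zero, include the report of $j$ in average number $t\bmod L$.
>
> *Output after $n$ iterations.* Let $y_n(j,S)$ be the median of the $L$ averages. Evaluate each leaf by substituting $y_n(j,S)$ for $b_{j,S}$. Let $x_n(k)$ be the root value of the tree for link $k$.

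**Main results.**

**Theorem 2.1 (Exact threshold).** *Suppose ($\mathcal A_1$) and ($\mathcal A_3$) hold.*

1. *If ($\mathcal A_2$) holds and $n\ge128L/(\pi p^r)$, then with probability at least $1-\delta$,*
$$\|x_n-\mathbb EX\|_\infty\le8\,\Gamma\sigma\sqrt{\frac{hL}{\pi p^r n}}.\tag{3}$$
*Preprocessing, each iteration and each output take a number of arithmetic operations polynomial in $N$, $d$ and $\ln(1/\delta)$.*
2. *If ($\mathcal A_2$) fails, then $\mathbb EX$ is not recoverable, even with $\rho=N$.*

**Theorem 2.2 (Median trees).** *Let $\mathcal W$ consist of $M$ subsets of $[N]$, each of size at least $2m+1$. A randomized algorithm, running in time polynomial in $M$, $N$ and $\ln(1/\delta)$, builds a median tree for $\mathcal W$ that is $m$-resilient with probability at least $1-\delta$.*

**Theorem 2.3 (Lower bounds).**

1. *If $\rho=1$, then $\mathbb EX$ is recoverable only if (1) holds.*
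2. *For all $r\ge1$ and $m\ge0$, there is a matrix satisfying ($\mathcal A_2$), with $h=2^r$, for which $\mathbb EX$ is not recoverable when $\rho\le r$.*
3. *For the same matrix, let $\rho=N$, $p\le1/4$ and $n\ge(2p)^{-r}$. For every estimator $\hat x_n$, there is a law satisfying ($\mathcal A_1$) under which, with probability at least $1/4$,*
$$\|\hat x_n-\mathbb EX\|_\infty\ge\frac{\sigma p}{4h^{3/2}\sqrt{p^rn}}.$$

**Remark 2.4 (On the rate).** For $\rho=N$, the bound (3) does not involve $d$ and is logarithmic in $N$. Its dependence on $h$ is polynomial for consistent routing and $h^{O(\log h)}$ in general. By Theorem 2.3, the exponent $r/2$ of $1/p$ is optimal up to an additive $1$. For large $h$ and $p\le1/h$, both bounds have the form $\sigma p^{-\Theta(\log h)}n^{-1/2}$, apart from the factor $\sqrt L$. For constant $p$, our bounds leave a gap in the dependence on $h$.

**Remark 2.5 (Synchronous vs. asynchronous).** In [1], the communication mode affects only constants. Here it determines what can be recovered. For consistent routing, polling one worker at a time requires (1), while polling two requires only ($\mathcal A_2$). For general routing, the worst-case number of workers that must be polled together is exactly $\lfloor\log_2h\rfloor+1$.

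**Remark 2.6 (On median trees).** The size $2m+1$ in Theorem 2.2 is optimal. A root that is safe for two sets has a leaf that is safe for both, so their union cannot contain a member of $\mathcal W$.

Depth and polynomial size are also needed. Let $m\ge1$ and let $\mathcal W$ consist of all $(2m+1)$-subsets of $[4m]$. Every transversal contains at least half the workers, so a single weighted median cannot tolerate even one adversary. Also, a transversal avoids a random $m$-set with probability at most $2^{-m}$, so a resilient tree has at least $2^m\ge M^{1/4}$ leaves.

The exponent our proof gives for general families is very large. For consistent routing, $(2m+1)^2$ leaves per link suffice.

## 3. Proof of Main Result

### 3.1. General routing

For $T\subseteq[N]$, a *$T$-class* is a maximal set of links $k$ that have the same nonempty set $C_k\cap T$. We first state two lemmas about honest workers.

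**Lemma 3.1.** *For every $T$-class $G$, one can find in polynomial time a representation*
$$\mathbf 1_G=\sum_a\gamma_a\,b_{j_a,S_a},\qquad\{j_a\}\cup S_a\subseteq T,\qquad|S_a|\le r,\qquad\sum_a|\gamma_a|\le\Gamma.$$

**Lemma 3.2.** *Let $n\ge128L/(\pi p^r)$. With probability at least $1-\delta/2$, every pair $(j,S)$ with $|S|\le r$ and $\{j\}\cup S$ honest satisfies*
$$|y_n(j,S)-b_{j,S}^\top\mathbb EX|\le\varepsilon_n:=8\sigma\sqrt{hL/(\pi p^rn)}.$$

Before proving them, we deduce the upper bound.

*Proof of Statement 1 in Theorem 2.1.* By ($\mathcal A_2$), all members of $\mathcal W_k$ have size at least $2m+1$. So, with probability at least $1-\delta/2$, all $d$ trees are $m$-resilient.

If $T$ is a transversal of $\mathcal W_k$, then $C_k\cap T$ is nonempty and differs from every other $C_l\cap T$. Hence $\{k\}$ is a $T$-class and Lemma 3.1 applies. On the event of Lemma 3.2, each safe leaf is within $\Gamma\varepsilon_n$ of $\mathbb EX(k)$, and therefore so is the root. There are polynomially many leaves, each using $O(h)$ pairs, which gives the running time. ∎

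*Proof of Lemma 3.2.* This is a median-of-means argument. Compute the statistics for all pairs from the uncorrupted values $Y_t$. They agree with the server's statistics on honest pairs.

Fix $(j,S)$. By independence, $\mathbb P(Y(S)=0)\ge\prod_{i\in S}\mathbb P(Y(i)=0)\ge p^r$. The number of samples in one running average is therefore binomial, with mean at least $\lambda:=\pi p^rn/(2L)\ge64$. By Chebyshev's inequality, it falls below $\lambda/2$ with probability at most $4/\lambda\le1/16$.

Given their number, the included samples are independent, with mean (2) and variance at most $h\sigma^2$. If there are at least $\lambda/2$ of them, their average errs by more than $\sqrt{32h\sigma^2/\lambda}=\varepsilon_n$ with probability at most $1/16$.

So each of the $L$ independent averages fails with probability at most $1/8$. By Hoeffding's inequality, their median fails with probability at most $e^{-L/4}$. A union bound over at most $N^{r+1}$ pairs finishes the proof. ∎

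The next proof combines a halving argument from population recovery [16, 17] with the barycentric spanners of [18].

*Proof of Lemma 3.1 for general routing.* Choose $j\in T$ with $G\subseteq P_j$. Let $Z$ be the set of $T$-classes inside $P_j$, so $|Z|\le h$. Regard each $b_{j,S}$, with $S\subseteq T\setminus\{j\}$, as a vector in $\{0,1\}^Z$. We claim that, given a nonzero $f\in\mathbb R^Z$, one can efficiently find $S$ with $|S|\le r$ and

$$|\langle f,b_{j,S}\rangle|\ge h^{-r-2}\|f\|_\infty.\tag{4}$$

Start with $Z'=Z$, and write $\phi=\max_{Z'}|f|$. If $|\sum_{Z'}f|\ge\phi/h$, stop. Otherwise, at least two classes in $Z'$ have $|f|\ge\phi/h$. Some path $P_i$, with $i\in T\setminus\{j\}$, contains exactly one of these two. Split $Z'$ according to membership in $P_i$, keep the smaller side, and repeat.

Each step at least halves $|Z'|$ and divides $\phi$ by at most $h$. So we stop within $r$ steps, with $|\sum_{Z'}f|\ge h^{-r-1}\|f\|_\infty$. The indicator of $Z'$ is a product of at most $r$ factors of the form $b_{j,\{i\}}$ or $1-b_{j,\{i\}}$. It is thus a signed sum of at most $2^r\le h$ vectors $b_{j,S}$, one of which satisfies (4).

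Now build an invertible matrix $B$ whose rows are such vectors, by applying (4) repeatedly to a nonzero vector orthogonal to the rows already chosen. While some column $f$ of $B^{-1}$ has $\|f\|_\infty>2h^{r+2}$, replace the corresponding row of $B$ by the vector given by (4). This multiplies $|\det B|$ by $|\langle f,b_{j,S}\rangle|>2$. Since $1\le|\det B|\le h!$, there are $O(h\log h)$ replacements.

At the end, every entry of $B^{-1}$ has absolute value at most $2h^{r+2}$. The row of $B^{-1}$ indexed by $G$ gives the required coefficients. ∎

### 3.2. Median trees

We now prove Theorem 2.2. Put $D=2m+1$. By shrinking its members, we may assume that every set in $\mathcal W$ has size exactly $D$.

For $R\subseteq[N]$, let $\mathcal W[R]$ be the subfamily of sets disjoint from $R$. Adding $R$ to a transversal of $\mathcal W[R]$ gives a transversal of $\mathcal W$, so we can proceed recursively. However, a median over $D$ disjoint choices of $R$ at each of $\log M$ levels produces $D^{\log M}$ leaves. To do better we must sample the choices, and sampling is reliable only when more than $D$ choices are available.

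The next lemma shows that spare choices exist whenever the choices make little progress. We measure progress by

$$\Psi(\mathcal W)=\min_{K\subseteq[N]}\sum_{W\in\mathcal W}|W\triangle K|,\qquad\Phi(\mathcal W)=|\mathcal W|\,(1+\Psi(\mathcal W)).$$

Both are integers that do not increase on passing to a subfamily. Moreover, $\Phi(\emptyset)=0$ and $\Phi(\mathcal W)\le2M^2N$.

**Lemma 3.3.** *If $\mathcal W\ne\emptyset$, one can find in polynomial time disjoint nonempty sets $R_1,\dots,R_q\subseteq[N]$ such that the ratios $u_i=\Phi(\mathcal W[R_i])/\Phi(\mathcal W)$ satisfy*

$$u_i\le1-\frac1{800}\quad\text{for all }i,\qquad\sum_{i=1}^qu_i\le3(q-D).\tag{5}$$

*Proof.* Let $M=|\mathcal W|$, and let $M_j$ be the number of members containing $j$. The set $K=\{j:M_j\ge M/2\}$ attains the minimum in $\Psi=\Psi(\mathcal W)$. Put

$$\omega=\frac1M\sum_W|W\setminus K|,\qquad z=\frac1M\sum_W|K\setminus W|=\sum_{j\in K}\Big(1-\frac{M_j}M\Big).$$

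Then $|K|-D=z-\omega$ and $\Psi=M(z+\omega)$.

We use all the singletons $\{j\}$ with $j\in K$. The ratio of $\{j\}$ is at most $1-M_j/M\le1/2$, so these ratios sum to at most $z$. If $z\ge3\omega/2$, then $|K|-D\ge z/3$ and we are done.

Suppose instead that $z<3\omega/2$, so $\omega>0$. Put $t=\lceil3\omega/2\rceil$ and $\beta=1/160$. For $R\subseteq[N]\setminus K$, define the monotone subadditive function

$$F(R)=\frac1{M\omega}\sum_{W:\,W\cap R\ne\emptyset}|W\setminus K|.$$

*Claim: there are $t$ disjoint sets $R\subseteq[N]\setminus K$ with $F(R)\ge\beta$.*

If $t=1$, take $R=[N]\setminus K$. If $t\ge2$, then $t<3\omega$. As in fair division arguments [20], we treat large items separately. Let $H=\{j\notin K:F(\{j\})\ge\beta\}$. If $|H|\ge t$, take singletons from $H$.

Otherwise $|H|<3\omega/2$. Each element of $H$ lies in fewer than half the members of $\mathcal W$. Hence the numbers $x_W=|W\setminus(K\cup H)|$ have average at least $\omega/4$.

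Assign the elements outside $K\cup H$ independently and uniformly to $t$ parts. A given part $R$ meets $W$ with probability $1-(1-1/t)^{x_W}\ge x_W/(t+x_W)$. The function $x^2/(t+x)$ is convex and increasing, so

$$\mathbb EF(R)\ge\frac1{M\omega}\sum_W\frac{x_W^2}{t+x_W}\ge\frac1\omega\cdot\frac{(\omega/4)^2}{3\omega+\omega/4}=\frac1{52}.$$

The method of conditional expectations then yields a partition whose $F$-values sum to at least $t/52$.

Each element of these parts has $F$-value below $\beta$. We can therefore cut each part greedily into pieces with $F\in[\beta,2\beta)$ and one remainder with $F<\beta$. If there are $g$ pieces in total, subadditivity gives $t/52\le2\beta g+\beta t$. Hence $g\ge t$, which proves the claim.

For each of these $t$ sets $R$, the inequality $\Psi<5M\omega/2$ gives

$$\Psi(\mathcal W[R])\le\sum_{W\cap R=\emptyset}|W\triangle K|\le\Psi-\beta M\omega\le\Big(1-\frac1{400}\Big)\Psi.$$

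Since $\Psi\ge1$, the ratio of $R$ is at most $1-1/800$. Together with the singletons, we have $q=|K|+t$ sets, and

$$\sum_iu_i\le z+t,\qquad q-D=z-\omega+t\ge z+t/3.$$

This proves (5). ∎

*Proof of Theorem 2.2.* We first build a random tree whose root, for each fixed $\mathcal A$ with $|\mathcal A|\le m$, is unsafe with probability at most $1/16$. For an equally weighted median of $2\ell+1$ independent such trees, this probability is at most

$$2^{2\ell+1}\,16^{-\ell-1}=4^{-\ell}/8.\tag{6}$$

*Construction.* If $\mathcal W=\emptyset$, return a single leaf labelled $\emptyset$. Otherwise, apply Lemma 3.3, order the sets so that $u_1\ge\dots\ge u_q$, and put $s=q-2m\ge1$. Divide $[q]$ into the blocks

$$B_\ell=\{i\le q:(2^\ell-1)s<i\le(2^{\ell+1}-1)s\},\qquad\ell\ge0.$$

Then $|B_\ell|\le2^\ell s$, and nonempty blocks have $2^\ell\le q\le N$. By (5), $u_i\le3s/i$. Hence

$$u_i\le v_\ell:=\min\{1-1/800,\ 6\cdot2^{-\ell}\}\qquad\text{for }i\in B_\ell.\tag{7}$$

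From each nonempty block $B_\ell$, draw $128\cdot8^\ell$ indices independently and uniformly. Each drawn index $i$ gives a child of the root, with weight $|B_\ell|/(128\cdot8^\ell)$. This child is the equally weighted median of $2\ell+1$ fresh, recursively built trees for $\mathcal W[R_i]$, with $R_i$ added to all their labels. The recursion ends because $\Phi$ decreases, and every label is a transversal of $\mathcal W$.

*Safety.* We use induction on $\Phi$. The children have total weight $q=2m+s$. Let $U$ be the weight of the unsafe ones. A child is unsafe only if its set $R_i$ meets $\mathcal A$, or if it was unsafe before $R_i$ was added to its labels. At most $m$ of the disjoint sets $R_i$ meet $\mathcal A$. By (6),

$$\mathbb EU\le m+\sum_{\ell\ge0}2^\ell s\cdot\frac{4^{-\ell}}8=m+\frac s4.$$

The children are independent, so

$$\operatorname{Var}U\le\sum_{\ell\ge0}\frac{(2^\ell s)^2}{4\cdot128\cdot8^\ell}=\frac{s^2}{256}.$$

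The root is unsafe only if $U\ge m+s/2$. By Chebyshev's inequality, this has probability at most $1/16$.

*Size.* By dominated convergence, there is an absolute constant $c$ such that

$$\sum_{\ell\ge0}128\cdot8^\ell(2\ell+1)\,v_\ell^{\,c}\le\frac12.$$

For example, $c=10^4$ works. We claim that there are at most $2\Phi(\mathcal W)^c$ calls on nonempty families. By induction and (7), their number is at most

$$1+\sum_{\ell\ge0}128\cdot8^\ell(2\ell+1)\cdot2\big(v_\ell\Phi(\mathcal W)\big)^c\le1+\Phi(\mathcal W)^c\le2\Phi(\mathcal W)^c.$$

Each such call creates $O(N^4)$ nodes and immediate subcalls. So the size and the running time are polynomial.

Finally, take the median of $2\ell+1$ independent trees, with $\ell=N+\lceil\log_2(1/\delta)\rceil$. By (6) and a union bound over at most $2^N$ sets $\mathcal A$, the result is $m$-resilient with probability at least $1-\delta$. ∎

### 3.3. Consistent routing

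Without adversaries, pairwise statistics are known to suffice for such routing [8]. We need a version with bounded coefficients.

*Proof of Lemma 3.1 for consistent routing.* We first show that any nonempty intersection of paths is the intersection of at most two of them. It suffices to treat three paths. Their intersection $J$ is a subpath of each.

Suppose every pairwise intersection is larger than $J$. Then each pair shares a further link at one of the two end vertices of $J$. Two of the three pairs do so at the same vertex. These pairs have a path in common, and that path has only one further link at this vertex. So the link lies on all three paths, a contradiction.

Now let $I$ be the intersection of the paths $P_i$, $i\in T$, that contain $G$. The remaining paths from $T$ avoid $G$, and they meet $I$ in intervals that cover $I\setminus G$. Take a minimal subcover $J_1,\dots,J_g$, ordered from left to right. Then $g<h$, and only consecutive intervals intersect. Hence

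$$\mathbf 1_G=\mathbf 1_I-\sum_{a\le g}\mathbf 1_{J_a}+\sum_{a<g}\mathbf 1_{J_a\cap J_{a+1}}.$$

There are at most $2h$ terms. By the first part, each nonzero indicator equals $\mathbf 1_{P_j}=b_{j,\emptyset}$ or $\mathbf 1_{P_j\cap P_i}=b_{j,\emptyset}-b_{j,\{i\}}$ for some $i,j\in T$. The absolute coefficients thus sum to at most $4h$. ∎

**Lemma 3.4.** *For consistent routing satisfying ($\mathcal A_2$), one can deterministically build in polynomial time an $m$-resilient tree for $\mathcal W_k$ with depth two and $(2m+1)^2$ leaves.*

*Proof.* Give the root one child for each of $D=2m+1$ workers $j\in C_k$. Fix such a $j$. Order $P_j\setminus\{k\}$ by listing the links after $k$ and then the links before $k$, each in path order. For every worker $i$, the set $J_i=\{l\in P_j:A_{il}\ne A_{ik}\}$ is an interval in this order. By ($\mathcal A_2$), each position lies in at least $D$ of these intervals.

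We split the nonempty intervals into $D$ covers by a classical greedy rule. Process them by increasing left endpoint. Give each to the group whose largest right endpoint is smallest, counting $0$ for an empty group. The groups' largest right endpoints are then always the $D$ largest seen so far, padded with zeros.

When an interval starting at position $a>1$ is processed, at least $D$ intervals containing $a-1$ have already been seen. So every group has reached $a-1$, and no gap is created. At the end, every group reaches the last position.

This gives $D$ disjoint groups of workers, each of which forms a transversal of $\mathcal W_k$ together with $j$. These transversals label the leaves below $j$. With equal weights, the node $j$ is safe whenever worker $j$ is honest. Hence the root is safe. ∎

### 3.4. Lower bounds

**Lemma 3.5.** *Let $T\subseteq[N]$ omit at most $2m$ workers.*

1. *If two laws of $X$ give $Y(S)$ the same law for all $S\subseteq T$ with $|S|\le\rho$, then adversaries can make the two laws indistinguishable.*
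2. *Suppose $\sum_kx(k)\prod_{i\in S}A_{ik}=0$ for all nonempty $S\subseteq T$ with $|S|\le\rho$. Then there are two such laws satisfying ($\mathcal A_1$) whose means differ by a positive multiple of $x$.*

*Proof.* Split $[N]\setminus T$ into sets $T_1,T_2$ of size at most $m$. Under the first law, let $T_1$ be adversarial. Its polled workers sample their reports from their conditional distribution under the second law, given the reports of the polled workers in $T$. Under the second law, let $T_2$ act symmetrically. In both cases, the reports from $T_1$ and $T_2$ are conditionally independent given those from $T$, with the same conditional laws. This proves the first statement.

For the second, take independent Poisson links with mean vector $\lambda=\epsilon x^+$ or $\lambda=\epsilon x^-$, where $x^\pm$ are the positive and negative parts of $x$. Both laws satisfy ($\mathcal A_1$) for small $\epsilon>0$. We have

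$$\ln\mathbb E\prod_{i\in S}(1+t_i)^{Y(i)}=\sum_k\lambda(k)\Big[\prod_{i\in S}(1+A_{ik}t_i)-1\Big].$$

By hypothesis, the right side is the same for both choices of $\lambda$. ∎

*Proof of Statement 2 in Theorem 2.1.* If $|C_k\triangle C_l|\le2m$, apply Lemma 3.5 with $T=[N]\setminus(C_k\triangle C_l)$ and $x=e_k-e_l$, where $e_0=0$. ∎

Neither independence nor the atom at zero can be dropped from ($\mathcal A_1$). If $x$ violates (1), consider $X=\xi x^+$ and $X=\xi x^-$. A scaled Bernoulli variable $\xi$ preserves the atom, and a constant $\xi$ preserves independence. In either case, Lemma 3.5 makes the two laws indistinguishable.

*Proof of Theorem 2.3.* For Statement 1, apply Lemma 3.5 to a vector $x$ violating (1), with $T$ the zero set of $Ax$.

For the other statements, let the columns be all nonzero vectors $z\in\{0,1\}^{r+1}$, and repeat each row $2m+1$ times. Then ($\mathcal A_2$) holds and $h=2^r$. Write $|z|$ for the number of ones in $z$. The vector $x(z)=(-1)^{|z|}$ is orthogonal to every product of between $1$ and $r$ rows. Lemma 3.5 with $T=[N]$ gives Statement 2.

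For Statement 3, let all workers be honest, so that repeated rows add no information. Number the distinct rows $0,\dots,r$, let $\mathbf e_0,\dots,\mathbf e_r$ be the unit vectors, and put $\lambda=1/(2h)$. For $\epsilon\in[0,1]$, define the links, in units of $\sigma p$, as follows:

- The link with column $(1,z)$, for $z\in\{0,1\}^r$, is Poisson with mean $\lambda(1+\epsilon(-1)^{|z|})$.
- The link with column $\mathbf e_i$, for $1\le i\le r$, has the geometric law $G(a)=2p(1-2p)^a$, $a\ge0$.
- All other links are zero.

The variances are at most $\sigma^2$, and each path is idle with probability at least $2pe^{-1/2}\ge p$.

Let $Q_\epsilon$ be the law of $Y/(\sigma p)$. Write $\delta_v$ for the point mass at $v$ and $*$ for convolution. Differentiating the Poisson laws gives

$$\partial_\epsilon Q_\epsilon=\lambda\,\delta_{\mathbf e_0}*(\delta_0-\delta_{\mathbf e_1})*\dots*(\delta_0-\delta_{\mathbf e_r})*Q_\epsilon.$$

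Now $Q_\epsilon=\Pi*Q'$, where $\Pi=\mathrm{Poi}(\lambda(1+\epsilon))\otimes G^{\otimes r}$ comes from the links $\mathbf e_0,\dots,\mathbf e_r$ and $Q'$ comes from the rest. Hence $\partial_\epsilon Q_\epsilon=\lambda\,\Pi'*Q'$, where

$$\Pi'=\big(\delta_1*\mathrm{Poi}(\lambda(1+\epsilon))\big)\otimes(G-\delta_1*G)^{\otimes r}.$$

By the Cauchy–Schwarz inequality, the Fisher information satisfies

$$\sum\frac{(\partial_\epsilon Q_\epsilon)^2}{Q_\epsilon}\le\lambda^2\sum\frac{(\Pi')^2}{\Pi}=\lambda^2\Big(1+\frac1{\lambda(1+\epsilon)}\Big)\Big(\frac{2p}{1-2p}\Big)^r\le(2p)^r.$$

Take $\epsilon=(n(2p)^r)^{-1/2}\le1$. Integrating gives $\|\sqrt{Q_\epsilon}-\sqrt{Q_0}\|_2\le1/(2\sqrt n)$. The laws of $n$ samples are therefore within total variation distance $1/2$.

The two mean vectors differ by $\sigma p\epsilon/(2h)$ in the maximum norm. Under one of the two laws, any estimator errs by at least half this amount with probability at least $1/4$. Since $(2p)^r=hp^r$, the statement follows. ∎

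## 4. Beyond Full Recoverability and Binary Matrices

### 4.1. Partial recovery

When ($\mathcal A_2$) fails, the same method recovers every linear functional that is recoverable at all.

**Theorem 4.1.** *Suppose ($\mathcal A_1$) and ($\mathcal A_3$) hold. Let $w\in\mathbb R^d$ and put $w(0)=0$. Then $w^\top\mathbb EX$ is recoverable if and only if*
$$w(k)=w(l)\quad\text{whenever}\quad|C_k\triangle C_l|\le2m,\qquad0\le k,l\le d.$$
*In that case, it can be estimated with the guarantees of Theorem 2.1, with the bound (3) multiplied by $\|w\|_1$.*

*Proof.* Necessity follows from Lemma 3.5 with $x=e_k-e_l$, as before.

For sufficiency, apply Theorem 2.2 to the family $\{C_k\triangle C_l:w(k)\ne w(l)\}$. If $T$ is a transversal, then $w$ is constant on each $T$-class and vanishes on links that lie in no class. By Lemma 3.1, $w$ is then a combination of vectors $b_{j,S}$ with $\{j\}\cup S\subseteq T$, whose absolute coefficients sum to at most $\Gamma\|w\|_1$. Lemma 3.2 bounds the error at every safe leaf, and hence at the root. ∎

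As an illustration, consider the network with seven paths and eight links in [1, Figure 2], with $m=1$. Its columns are

$$\begin{aligned}C_1&=\{2,6\},&C_2&=\{3,4\},&C_3&=\{1,3,4,5\},&C_4&=\{1,2,7\},\\C_5&=\{5,6,7\},&C_6&=\{2,4,5,7\},&C_7&=\{3,5,6,7\},&C_8&=\{1,4,6,7\}.\end{aligned}$$

Its rows are linearly independent, so by [4], decoding the path means recovers no nonzero linear functional.

The only pairs at distance at most $2$ are $\{0,1\}$, $\{0,2\}$, $\{2,3\}$ and $\{5,7\}$. By Theorem 4.1, polling three workers at a time recovers exactly the span of

$$\mathbb EX(4),\qquad\mathbb EX(6),\qquad\mathbb EX(8),\qquad\mathbb EX(5)+\mathbb EX(7).$$

No equality between link means is assumed.

### 4.2. Weighted sensing matrices

The reduction to pairs of columns holds for all nonnegative matrices. Isolating one variable by annihilating the others goes back to the characterization theory in [19]. We make no claim about running time in this subsection.

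**Theorem 4.2.** *Let $A$ have nonnegative real entries and let $\rho=N$. Among laws that satisfy ($\mathcal A_1$) and have finite fourth moments, $\mathbb EX$ is recoverable if and only if $\|Ax\|_0>2m$ for every nonzero $x$ with $\|x\|_0\le2$. In that case, it can be estimated with error $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* Suppose $x$ violates the condition. Since $A\ge0$, we may assume that $x^+$ and $x^-$ each have at most one nonzero entry. The laws of $\xi x^+$ and $\xi x^-$, for a suitable scaled Bernoulli variable $\xi$, then satisfy ($\mathcal A_1$). The first part of Lemma 3.5, which holds for any matrix, makes them indistinguishable.

For the converse, fix $k$ and write $c_l$ for the columns of $A$. Apply Theorem 2.2 to the supports of $c_k$ and of all vectors $c_k-\lambda c_l$, with $l\ne k$ and $\lambda\in\mathbb R$. It suffices to estimate $\mathbb EX(k)$ from an honest transversal $T$.

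On $T$, the column $c_k$ is nonzero and is not a multiple of any other column. So, with $g=d+1$, there are vectors $v_1,\dots,v_g$ supported on $T$ such that every $v_a^\top c_k=1$ and every other column is orthogonal to some $v_a$. Put

$$V=\sum_{i\in T}Y(i),\qquad\tau=\sum_{i\in T}A_{ik}>0,\qquad\psi(u)=\ln\mathbb Ee^{-uX(k)}.$$

For $s>0$, let $\kappa(s)$ be the joint cumulant of $v_1^\top Y,\dots,v_g^\top Y$ under the law reweighted by $e^{-sV}$. This reweighting keeps the links independent. Multilinearity of cumulants therefore gives $\kappa(s)=(-1)^g\psi^{(g)}(\tau s)$.

Since $\mathbb Ee^{-uX(k)}\ge p$, we have $\psi'(u)\to0$ as $u\to\infty$, and $u^a\psi^{(a)}(u)=O(\min\{1,u^2\})$ for each $a\ge2$. Repeated integration by parts yields

$$\mathbb EX(k)=\int_0^\infty\psi''(u)\,du=\frac{\tau^{g-1}}{(g-2)!}\int_0^\infty s^{g-2}\kappa(s)\,ds.\tag{8}$$

Our estimator replaces $\kappa$ in (8) by its value $\hat\kappa$ under the empirical law. By the moment-cumulant formula, $s^g\kappa(s)$ is a fixed linear combination, over partitions of $[g]$, of the products $\prod_B\big(M_B(s)/M_\emptyset(s)\big)$. Here $B$ ranges over the blocks, and

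$$M_B(s)=\mathbb E\Big[e^{-sV}\prod_{a\in B}s\,v_a^\top Y\Big].$$

Let $\nu_B=\min\{|B|,2\}$. Since $|v_a^\top Y|=O(V)$, the variable inside this expectation is $O(\min\{1,sV\}^{\nu_B})$. So $M_B(s)=O(\min\{1,s\}^{\nu_B})$. By the fourth-moment assumption, its empirical version has mean absolute error $O(\min\{1,s\}^{\nu_B}n^{-1/2})$.

Let $\mathcal E$ be the event that the empirical frequency of $V=0$ is at least half its probability, and the empirical mean of $V^2$ is at most $\mathbb EV^2+1$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the empirical moments obey the same size bounds, and the empirical denominator is bounded away from zero. Every partition has $\sum_B\nu_B\ge2$, so

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,s^g|\hat\kappa(s)-\kappa(s)|\big]=O(\min\{1,s^2\}\,n^{-1/2}).$$

Integrating against $s^{-2}\,ds$ completes the proof. ∎

## 5. Conclusions and Future Directions

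With independent links and joint probes, the number of adversaries a network tolerates is determined by the distances between pairs of columns. Median trees attain this threshold in polynomial time for every routing matrix. They apply equally to any scalar estimation problem in which a set of honest workers suffices once it meets each of polynomially many known sets.

Natural next steps are to find the smallest exponent in Theorem 2.2 and to allow limited dependence between links.
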